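# From algebraic natural proofs to learning: separating sums of randomly projected product gates

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f=T_1+\dots+T_s$ with $T_i=g_i(A_i\mathbf x)$, where the $g_i$ are unknown $m$-variate forms of degree $d$ over $\mathbb C$ and the $A_i$ are independent random $m\times n$ matrices. Bhargava, Garg, Kayal and Saha recover black boxes for the $T_i$ from one for $f$, assuming $n\ge(md)^2$ and some further conditions. We show that, for product gates, an algebraic natural proof can replace every relation between $n$, $m$ and $d$.

Suppose we can evaluate a nonzero polynomial of polynomial degree that vanishes on the degree $k$ parts of short linear combinations of projections of the gates to at most $n^{1/10}$ variables, where $k$ is a constant. Suppose also that each $g_i$ is a product of more than $10k$ forms, and has a repeated factor or three linearly independent irreducible factors. Then we recover black boxes for all the $T_i$ using polynomially many field operations, queries and univariate root extractions. The factors are otherwise adversarial, and the natural proof need not come from a rank method.

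Unconditionally, this separates polynomially many such gates of polynomial degree whenever they have constant-depth circuits of polynomial size and at least a large constant number of factors. These circuits may even contain arbitrary polynomial gates of fan-in $n^{\eta}$, for a constant $\eta>0$.

# 1 Introduction

Many lower bounds for arithmetic circuits write the circuit as a sum of products and then find a polynomial equation that all short sums of this kind satisfy. Usually the equation is a minor of a matrix of partial derivatives. An equation that can be evaluated efficiently is called an *algebraic natural proof* [FSV18, GKSS17]. It distinguishes a short sum of products from a random polynomial. Can it also find the products?

Kayal and Saha [KS19] and Garg, Kayal and Saha [GKS20] proposed that lower bounds should yield such algorithms on average. Their framework applies when certain vector spaces attached to the summands form a direct sum whose decomposition is unique. These properties must be proved separately for each model. Bhargava, Garg, Kayal and Saha [BGKS22] did so for sums of polynomials in few linear forms. Their algorithm returns black boxes for the summands, so it can separate summands that are far too complicated to learn. They asked which other models with known lower bounds can be learned.

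We keep their goal of separating unknown summands. For product gates, we prove that the equation alone is enough.

## 1.1 The model and our results

A *form* is a homogeneous polynomial. As in [BGKS22], the input is a black box for

$$f=T_1+\dots+T_s,\qquad T_i=g_i(A_i\mathbf x),\qquad \mathbf x=(x_1,\dots,x_n).$$

The *gates* $g_i$ are nonzero $m$-variate forms of degree $d$. They are fixed first, and the matrices $A_i$ are then chosen at random. Both $m$ and $d$ may be much larger than $n$.

We work over $\mathbb C$. Running time counts field operations, equality tests, random choices, black-box queries, and calls that return the roots of a univariate polynomial. *Random* entries are independent and uniform in arbitrary finite sets of size at least $2^N$, where $N$ is a suitable polynomial in the running time. The sets may differ between entries, so the $A_i$ may be small perturbations of adversarial matrices. Output black boxes are randomized, run in polynomial time, and err with probability at most $2^{-n}$ on each input.

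**Definition 1.1.** A *$(\nu,k,\tau)$-equation* for $g_1,\dots,g_s$ is a nonzero polynomial $\Phi$ of degree at most $\tau$, on the space of $\nu$-variate forms of degree $k$, with the following property. Let $h$ be any linear combination of at most $s(d+1)^2$ polynomials, each obtained from some $g_i$ by substituting affine forms in $\nu$ variables. Then $\Phi$ vanishes at the degree $k$ part of $h$.

**Definition 1.2.** A form is a *pencil product* if it is a product of pairwise non-proportional irreducible forms spanning a space of dimension at most two. A *$C$-product gate* is a product of at least $C$ nonconstant forms that is not a pencil product.

Thus a product of $C$ forms qualifies as soon as it has a repeated factor or three linearly independent irreducible factors.

**Theorem 1.3** (Learning from an equation). *Fix $k\ge1$, and let $n$ be sufficiently large. Let $g_1,\dots,g_s$ be $(10k+1)$-product gates, and let $\Phi$ be a $(\nu,k,\tau)$-equation for them with $\nu\le n^{1/10}$. There is a randomized algorithm that, given $n,d,s,\nu,\tau$ and black boxes for $f$ and $\Phi$, runs in time $\mathrm{poly}(n,d,s,\tau)$. With probability at least $1-2^{-n}$ over the $A_i$ and its own choices, it outputs black boxes for $T_1,\dots,T_s$ in some order.*

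The method of Limaye, Srinivasan and Tavenas [LST21] supplies equations for constant-depth circuits. We allow a larger class. A *generalized circuit of arity $b$* has affine forms as inputs. Its gates compute linear combinations, products, or arbitrary polynomials in at most $b$ arguments. Its size is the number of wires.

**Corollary 1.4** (Worst-case constant-depth gates). *For all constants $c,\Delta\ge1$ there are constants $C$ and $\eta>0$ such that the following holds for large $n$. Let $s,d\le n^c$. Let each $g_i$ be any $C$-product gate that has a generalized circuit of depth $\Delta$, size $n^c$ and arity $n^\eta$. Then, for random $A_i$, black boxes for $T_1,\dots,T_s$ can be computed from one for $f$ in time $\mathrm{poly}(n)$, with probability at least $1-2^{-n}$.*

If a list containing the summands is enough, the gates need not factor.

**Theorem 1.5** (List recovery). *Fix $k,\kappa\ge1$, let $n$ be sufficiently large, and let $d>10k$. Let $g_1,\dots,g_s$ be any gates with a $(\nu,k,\tau)$-equation, where $\nu\le n^{1/10}$. With the inputs, polynomial time bound and probability of Theorem 1.3, one can compute a list of black boxes with the following property. It contains $T_i$ whenever the partial derivatives of $g_i$ of order $10k$ vanish together on a variety of codimension at most $\kappa$.*

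For example, the last condition holds with $\kappa=(10k+1)^2$ for the determinant of any matrix of order greater than $10k$ whose entries are forms of one positive degree. The derivatives vanish wherever the matrix has corank greater than $10k$.

### Remarks.

1. In Corollary 1.4, a factor can be an arbitrary form in $n^\eta$ variables, with exponentially many coefficients. So one cannot in general ask for explicit descriptions of the summands. Black boxes for their irreducible factors follow from [KT90].
2. Pencil products cannot all be allowed. The form $z_1^d+z_2^d$ has $d$ linear factors. Two such gates give $f=\ell_1^d+\dots+\ell_4^d$, which does not determine the pairing.
3. Theorem 1.5 also finds a single random gate in an adversarial background. It applies to $f=g(A\mathbf x)+h(\mathbf x)$, where $h$ is a degree $d$ form fixed before $A$, and $\Phi$ is an equation for the pair $g,h$. See Section 3.3.
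4. Our results do not contain those of [BGKS22], which give exact recovery for many irreducible gates and for $s$ up to $n^{d/4}$. Our exponents are large, and we do not analyze bit complexity or noise.

## 1.2 Techniques and proof overview

An arbitrary equation comes with no matrix, and hence with no vector spaces to decompose. We use its order of vanishing instead. Let $D=10k$, and let $J_pf$ be the degree $D$ part of the Taylor expansion of $f$ at $p$. For a form $X$ of degree $D$, let $\mu(X)$ be the multiplicity of $\Phi$ at a generic projection of $X$. This plays the role of corank. Let $R(X)$ be the tangent space at $X$ to the equations that say $\mu\ge\mu(X)$. Both are efficiently computable.

The main structural fact is that $R(X)$ is very small whenever $\mu(X)\ge1$. Its dimension is at most $n^{2k}$, in a space of dimension $\Theta(n^{10k})$. Consequently, tangent spaces that come from independently projected gates meet only in zero. The algorithm uses this three times.

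**Finding a point where one summand disappears.** If $D+1$ factors of $T_i$ vanish at $p$, then $J_pT_i=0$ and $\mu(J_pf)$ jumps. We show that such points form a whole component of a locus $\{p:\mu(J_pf)\ge c\}$. The component has constant codimension, so we can find a point on it by solving equations in constantly many variables.

**Recovering that summand.** At this point we know how $J_pf$ divides between $T_i$ and the other summands, since $T_i$ contributes zero. Because the two tangent spaces are disjoint, a linear system tells us how the next derivative divides. Repeating this gives the whole Taylor expansion of $T_i$ along a line through $p$.

**Discarding false candidates.** The equation may have irrelevant strata, which produce other candidates. We view a candidate as an algebraic function of $A_1,\dots,A_s$. A second-order tangent test forces its mixed derivatives to vanish. A factorization test then forces it to depend on a single $A_i$. Among such candidates, maximizing $\mu$ selects a true summand.

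**Comparison with previous works.** The algorithms of [KS19, GKS20, BGKS22] need direct sums of spaces of derivatives, and uniqueness of their decomposition. We need neither property. Using singular loci for reconstruction is an idea of Gupta, Kayal and Qiao [GKQ14]. They use the singular locus of the input, whereas we locate singular points of a single summand among polynomially many. Our use of tangent spaces is in the spirit of Terracini's lemma. Degeneration to Borel-fixed spaces is standard in the theory of generic initial ideals [Eis95, §15.9].

## 1.3 Related work

The algorithm of [KS19] learns non-degenerate homogeneous depth three circuits with $n=\Omega(d^2)$. Sums of powers of low-degree polynomials are treated in [GKS20] for $n\ge d^2$, and in generic and smoothed settings in [BHKX22]. A noise-tolerant form of the framework appears in [CGKMS24]. Random formulas of fan-in two are learned in [GKQ14].

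Kaplan, Shpilka and Tal [KST26] recover sums of powers in the worst case. For proper recovery they need the exponent to exceed a polynomial in $s$ and the inner degree, and they need a reconstruction algorithm for the inner class. We need random projections, but only a constant exponent and no such algorithm.

In the Boolean setting, natural proofs give approximate, improper learning [CIKK16]. Our task is to recover the hidden summands themselves. We know of no earlier polynomial-time algorithm that does this for arbitrary constant-depth factors.

## 1.4 Roadmap of the paper

Section 2 gives the algorithm and analyzes it on non-degenerate inputs. Section 3 proves the non-degeneracy conditions, passes to random inputs, and completes the proofs of the theorems. Section 4 lists open problems. Appendix A proves Corollary 1.4, and Appendix B implements the subroutines.

# 2 The learning algorithm and its analysis

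Put $D=10k$ and $V=\mathbb C[y_1,\dots,y_n]_D$. For Theorem 1.3, put $\kappa=D+1$. Throughout, $n$ is large in terms of $k$ and $\kappa$. Let $K\subset\mathbb C$ be the algebraic closure of the field generated by the coefficients of $\Phi$ and of the $g_i$.

Write $J_ph$ and $J_p^+h$ for the parts of $h(p+\mathbf y)$ of degrees $D$ and $D+1$. Write $\partial_u$ for the derivative in direction $u$. Then
$$\partial_uJ_p^+h=J_p\partial_uh .$$
For a subspace $\Theta\subseteq\mathbb C^n$, let $\mathbb C[\Theta^\perp]$ be the ring generated by the linear forms vanishing on $\Theta$. It consists of the polynomials killed by $\partial_u$ for all $u\in\Theta$.

For $a\in\mathbb C^n$ and $B\in\mathbb C^{n\times\nu}$, let $\pi_{a,B}(X)$ be the degree $k$ part of $X(a+B\mathbf z)$. Let $\mathcal E_c$ be the linear span of the following polynomials on $V$:
$$X\longmapsto[\varepsilon^j]\ \Phi\big(\pi_{a,B}(X)+\varepsilon H\big),\qquad j<c. \tag{1}$$
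Here $a$, $B$ and the degree $k$ form $H$ are arbitrary, and $[\varepsilon^j]$ extracts a coefficient. Define
$$\mu(X)=\max\{c:\ E(X)=0\text{ for all }E\in\mathcal E_c\}\in\{0,\dots,\tau\},$$
$$R(X)=\{Y\in V:\ dE_X(Y)=0\text{ for all }E\in\mathcal E_{\mu(X)}\}.$$

We also need a second-order version. Let $R_2(X)$ consist of those $Y$ for which the functional $E\mapsto dE_X(Y)$ on $\mathcal E_{\mu(X)}$ lies in the span of the functionals
$$E\mapsto d^2E_X(Y',Y''),\qquad Y',Y''\in R(X).$$
Thus $R(X)\subseteq R_2(X)$, and
$$\dim R_2(X)\le\dim R(X)+(\dim R(X))^2. \tag{2}$$

Each $\mathcal E_c$ is invariant under $\mathrm{GL}_n$ and is spanned by polynomials over $K$. So $\mu$, $R$ and $R_2$ are compatible with invertible changes of variables and with automorphisms of $\mathbb C$ over $K$. They are unchanged when $X$ is multiplied by a nonzero scalar. The two spaces are defined over any field containing $K$ and the coefficients of $X$.

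**Lemma 2.1.** *Let $\delta,\delta'$ be $K$-derivations of a field containing $K$ and the coefficients of $X$. Applied to coefficients, they satisfy $\delta X\in R(X)$ and $\delta'\delta X\in R_2(X)$.*

*Proof.* Take $E\in\mathcal E_{\mu(X)}$ with coefficients in $K$. Differentiating $E(X)=0$ once and twice gives
$$dE_X(\delta X)=0,\qquad dE_X(\delta'\delta X)=-d^2E_X(\delta X,\delta'X).$$
Both identities extend linearly to all of $\mathcal E_{\mu(X)}$. ∎

## 2.1 Non-degeneracy conditions

A tuple is *generic* over a field if its entries are algebraically independent over that field. In this section, $A=(A_1,\dots,A_s)$ and all random choices of the algorithm are jointly generic over $K$. Section 3.3 removes this assumption.

Call a subspace of $V$ *small* if its dimension is at most $2n^{4k}$. The next two statements are proved in Section 3.

**Lemma 2.2** (Small tangent spaces). *Let $h$ be a sum of some of the $T_i$, and let $X=J_p\partial_w^jh$ for any $p,w\in\mathbb C^n$ and $j\ge0$. Then $\mu(X)\ge1$, $\dim R(X)\le n^{2k}$, and $R_2(X)$ is small.*

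**Proposition 2.3** (Non-degeneracy conditions). *Let $U=\sum_{i\in I}T_i$, where $I$ may be empty. Let $L\supseteq K$ be a countable algebraically closed subfield of $\mathbb C$ over which $(A_i)_{i\in I}$ is generic. Let $p,w\in L^n$ be linearly independent, let $j\ge0$, and put $X=J_p\partial_w^jU$.*

1. *Every $E\in\mathcal E_{\mu(X)}$ vanishes at $J_q\partial_w^jU$ for all $q\in\mathbb C^n$. In particular, $J_p\partial_u\partial_w^jU\in R(X)$ for all $u$.*
2. *$W\cap R_2(X)=0$ for every small subspace $W$ defined over $L$.*
3. *$\mu(X+Y)<\mu(X)$ for every nonzero $Y\in V$ with coefficients in $L$.*

We call these Conditions 1, 2 and 3. When $j=0$, the choice of $w$ is immaterial.

## 2.2 The algorithm

---

**Algorithm 1** $\mathrm{Extract}(p,x)$

1. Set $w=x-p$ and $Y_0=0$.
2. For $j=0,\dots,d-D-1$:
   - Compute $F=J_p^+\partial_w^jf$ and $X=J_p\partial_w^jf-Y_j$.
   - Compute $\Theta=\{u:\partial_uF\in R(Y_j)+R(X)\}$.
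   - Solve the following linear system for a form $G$ of degree $D+1$:
   $$\partial_uG\in R(Y_j)\ \ (u\in\Theta),\qquad \partial_u(F-G)\in R(X)\ \ (u\in\mathbb C^n). \tag{3}$$
   - Abort unless there is exactly one solution. Set $Y_{j+1}=\partial_wG$.
3. Return $\sum_{j=1}^{d-D}\frac{D!}{(D+j)!}\,Y_j(w)$.

---

Fix $p$ and treat $x$ as a vector of indeterminates. Then Algorithm 1 either aborts or returns a rational function of $x$. Running it at a generic point evaluates that function.

---

**Algorithm 2** Learning the summands

1. Choose random parametrized affine subspaces $\Lambda_1,\dots,\Lambda_\kappa\subset\mathbb C^n$, with $\dim\Lambda_e=e$. For all $e\le\kappa$ and $1\le c\le\tau$, compute the isolated points of $\Lambda_e\cap\mathcal S_c$, where
$$\mathcal S_c=\{p:\mu(J_pf)\ge c\}.$$
2. For each such point $p$, keep the function $\mathrm{Extract}(p,\cdot)$ if it is a nonzero form of degree $d$. Remove duplicates, and call the resulting list $\mathcal C$.
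3. Choose a random point $q$. Discard $P\in\mathcal C$ if it is a pencil product, or if
$$R_2(J_qP)\cap R_2(J_q(f-P))\ne0 .$$
4. Set $h=f$. Repeat $s$ times: output a surviving $P$ that maximizes $\mu(J_q(h-P))$, and replace $h$ by $h-P$.

---

For Theorem 1.5 we stop after Step 2. Every output black box is a call to Algorithm 1 on the original $f$, so the boxes are not nested. We write $\Lambda$ for the tuple of all parameters of $\Lambda_1,\dots,\Lambda_\kappa$.

## 2.3 Every summand is on the list

Fix $i$ such that the order $D$ derivatives of $g_i$ vanish together in codimension at most $\kappa$. This holds for every gate in Theorem 1.3, because $g_i$ has multiplicity greater than $D$ at the common zeros of $D+1$ factors.

Put $T=T_i$ and $U=f-T$. The common zeros of those derivatives form a cone, and taking the preimage of a cone under a linear map does not increase codimension. So $\{q:J_qT=0\}$ has an irreducible component $\mathcal Z$ of some codimension $e$ with $1\le e\le\kappa$. It is defined over $\overline{K(A_i)}$. By Euler's identity, all derivatives of $T$ of order at most $D$ vanish on $\mathcal Z$.

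The generic subspace $\Lambda_e$ meets $\mathcal Z$ in a nonempty finite set. It avoids every proper subvariety of $\mathcal Z$ defined over $\overline{K(A)}$. Fix $p\in\Lambda_e\cap\mathcal Z$. It is a generic point of $\mathcal Z$ over $\overline{K(A)}$, and in particular a smooth point. Let $\Theta_p$ be the tangent space of $\mathcal Z$ at $p$.

Let $x$ be generic over $K(A,\Lambda)$, and put $w=x-p$ and $L=\overline{K(A_i,\Lambda,x)}$. Then $p$, $w$ and $\Theta_p$ are defined over $L$, and Proposition 2.3 applies to $U$.

**Lemma 2.4.** *Step 1 of Algorithm 2 finds $p$.*

*Proof.* Put $X=J_pU$ and $c=\mu(X)\ge1$. By Condition 1, $\mathcal Z\subseteq\mathcal S_c$. It suffices to show that $\mathcal Z$ is a component of $\mathcal S_c$. Its generic point $p$ then lies on no other component, and is therefore isolated in $\Lambda_e\cap\mathcal S_c$.

Suppose otherwise. Then $\mathcal Z\subset\mathcal Z'\subseteq\mathcal S_c$ for some irreducible $\mathcal Z'$ of dimension $\dim\mathcal Z+1$, defined over $\overline{K(A)}$. In the normalization of $\mathcal Z'$, choose a prime divisor that maps onto $\mathcal Z$, and a point of that divisor above $p$. This point is generic on the divisor. So the normalization and the divisor are smooth there, and the map from the divisor to $\mathcal Z$ is locally biholomorphic.

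Local coordinates give a holomorphic map $q(t,z)$ into $\mathcal Z'$ such that $q(0,0)=p$ and $q(0,z)$ parametrizes $\mathcal Z$ near $p$. Since $\mathcal Z$ is a component of $\{q:J_qT=0\}$, the form $J_qT$ does not vanish identically on $\mathcal Z'$. Therefore
$$J_{q(t,z)}T=t^aY(z)+O(t^{a+1})$$
with $a\ge1$. Moreover $Y(0)\neq0$, because the chosen point is generic on the divisor.

We claim that $Y(0)\in\mathbb C[\Theta_p^\perp]_D$. Let $G(t,z)$ be the degree $D-1$ part of $T(q(t,z)+\mathbf y)$. We have $G(0,z)=0$ and
$$\frac{\partial G}{\partial t}=\partial_{\partial q/\partial t}\,J_qT=O(t^a).$$
So $t^{a+1}$ divides $G$, and hence divides each $\partial G/\partial z_b$. On the other hand, the coefficient of $t^a$ in $\partial G/\partial z_b$ at $z=0$ is $\partial_uY(0)$, where $u=(\partial q/\partial z_b)(0,0)$. These vectors $u$ span $\Theta_p$, which proves the claim.

Now take $E\in\mathcal E_c$. Along the arc $q(t,0)$ we have $E(J_qU)=0$ by Condition 1. We also have $E(J_qU+J_qT)=0$, because $\mathcal Z'\subseteq\mathcal S_c$. The coefficient of $t^a$ in the difference is $dE_X(Y(0))$. Hence $Y(0)\in R(X)$.

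This contradicts Condition 2, since $\mathbb C[\Theta_p^\perp]_D$ is defined over $L$ and has dimension at most $\kappa^D$. ∎

**Lemma 2.5.** $\mathrm{Extract}(p,x)=T(x)$.

*Proof.* We show by induction that $Y_j=J_p\partial_w^jT$. This holds for $j=0$. Assume it for $j$, so that $X=J_p\partial_w^jU$. Put
$$G^*=J_p^+\partial_w^jT,\qquad \Theta^*=\{u:\partial_uG^*\in R(Y_j)\}.$$

First we bound the codimension of $\Theta^*$. Since $w$ is generic over $\overline{K(A,\Lambda)}$, the point $p$ remains generic in $\mathcal Z$ over $\overline{K(A,w)}$. Take $E\in\mathcal E_{\mu(Y_j)}$ with coefficients in $K$. The polynomial $q\mapsto E(J_q\partial_w^jT)$ vanishes at $p$, and hence on $\mathcal Z$. Differentiating along $\mathcal Z$ gives $\Theta_p\subseteq\Theta^*$. So $\Theta^*$ has codimension at most $\kappa$.

The space
$$W=R(Y_j)+\{\partial_uG^*:u\in\mathbb C^n\}+\mathbb C[(\Theta^*)^\perp]_D$$
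is defined over $L$. By Lemma 2.2 its dimension is at most $n^{2k}+n+\kappa^D$. Condition 2 gives
$$W\cap R(X)=0. \tag{4}$$

By Condition 1, $\partial_u(F-G^*)\in R(X)$ for all $u$. So $u\in\Theta$ exactly when $\partial_uG^*\in R(Y_j)+R(X)$. By (4), this happens exactly when $\partial_uG^*\in R(Y_j)$. Thus $\Theta=\Theta^*$, and $G^*$ solves (3).

Let $G'$ be the difference of two solutions. For $u\in\Theta$ we have $\partial_uG'\in R(Y_j)\cap R(X)=0$. Hence $G'\in\mathbb C[\Theta^\perp]$. Every first derivative of $G'$ now lies in $W\cap R(X)=0$, so $G'=0$.

The algorithm therefore sets $Y_{j+1}=\partial_wG^*=J_p\partial_w^{j+1}T$, which completes the induction.

Finally, $D!\,Y_j(w)=\partial_w^{D+j}T(p)$, and the derivatives of $T$ of order at most $D$ vanish at $p$. So the returned sum is the Taylor expansion of $T(p+w)$. ∎

## 2.4 Selecting the summands

The list $\mathcal C=\mathcal C(f,\Lambda)$ is finite, and its definition makes sense for any degree $d$ form in place of $f$. The invariance properties of $\mu$ and $R$ give
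$$\begin{aligned}
\mathcal C(\lambda f,\Lambda)&=\lambda\,\mathcal C(f,\Lambda),\\
\mathcal C(f\circ\gamma,\gamma^{-1}\Lambda)&=\mathcal C(f,\Lambda)\circ\gamma,\\
\mathcal C(\sigma f,\sigma\Lambda)&=\sigma\,\mathcal C(f,\Lambda),
\end{aligned}\tag{5}$$
for $\lambda\ne0$, $\gamma\in\mathrm{GL}_n$, and every automorphism $\sigma$ of $\mathbb C$ over $K$. By the last identity, the members of the list have coefficients algebraic over the field generated by $K$, $\Lambda$ and the coefficients of $f$.

We use two classical consequences of the theorems of Bertini and Krull [Sch00, Chapter 3].

**Fact 2.6.**

1. *An irreducible form stays irreducible when its variables are replaced by generic linear forms in at least three variables.*
2. *Let $P_0,Q$ be coprime forms of the same positive degree over an algebraically closed field $K_0\subset\mathbb C$. If $\alpha$ is transcendental over $K_0$, then $\alpha P_0+Q$ is a pencil product.*

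For the second part, the Bertini–Krull theorem gives $P_0=\varphi_1(a,b)$ and $Q=\varphi_2(a,b)$ over $K_0$. Here $\varphi_1,\varphi_2$ are coprime binary forms, and $a-tb$ is irreducible for every $t$ transcendental over $K_0$. The roots of $\alpha\varphi_1+\varphi_2$ are simple and transcendental, which gives the statement.

A generic substitution in at least three variables also preserves the linear independence of up to three forms. By the first part, it therefore preserves both being and not being a pencil product.

**Lemma 2.7.** *Under the hypotheses of Theorem 1.3, every $T_i$ survives Step 3. Every surviving $P$ has coefficients algebraic over $K(A_i)$ for some single $i$.*

*Proof.* The form $T_i$ is on the list by Lemmas 2.4 and 2.5. It is not a pencil product, because $g_i$ is not. The space $R_2(J_qT_i)$ is small and defined over $\overline{K(A_i,q)}$. By Condition 2 it meets $R_2(J_q(f-T_i))$ only in zero. So $T_i$ survives.

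Let $P$ be any survivor. For an entry $\beta$ of $A$ or $\Lambda$, let $\delta_\beta$ be the extension of $\partial/\partial\beta$ to $\overline{K(A,\Lambda)}(q)$ with $\delta_\beta q=0$. These derivations commute with each other and with $J_q$. Since $q$ is generic, $J_q$ is injective on degree $d$ forms over $\overline{K(A,\Lambda)}$.

*Mixed derivatives vanish.* If $\beta$ is an entry of $\Lambda$, then $\delta_\beta f=0$. By Lemma 2.1,
$$J_q\delta_\beta P=-J_q\delta_\beta(f-P)\ \in\ R_2(J_qP)\cap R_2(J_q(f-P))=0.$$
Hence $\delta_\beta P=0$. If $\beta$ and $\beta'$ are entries of different matrices $A_i$ and $A_j$, then $\delta_\beta\delta_{\beta'}f=0$. The same argument gives $\delta_\beta\delta_{\beta'}P=0$.

*The form $P$ splits.* Put $\epsilon_i=\sum_{\beta\in A_i}\beta\,\delta_\beta$, and fix one entry $\beta_0$ of $A$. The form $\beta_0^{-d}f$ is defined over $K(A/\beta_0)$. By (5), the coefficients of $\beta_0^{-d}P$ are algebraic over $K(A/\beta_0,\Lambda)$. The derivation $\sum_i\epsilon_i$ kills that field, so $\sum_i\epsilon_iP=d\cdot P$. Therefore
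$$P=P_1+\dots+P_s,\qquad P_i=\tfrac1d\,\epsilon_iP .$$
Every $\delta_\beta$ with $\beta$ outside $A_i$ kills $P_i$. So the coefficients of $P_i$ are algebraic over $K(A_i)$, and $\epsilon_iP_i=\epsilon_iP=d\cdot P_i$.

*Only one part occurs.* Renumber so that $P_1\ne0$, and suppose that $Q=P-P_1\neq0$.

We first show that $P_1$ and $Q$ are coprime. A common irreducible factor $h$, scaled to have one coefficient equal to $1$, is defined over
$$\overline{K(A_1)}\cap\overline{K(A_2,\dots,A_s)}=K.$$
For $\gamma\in\mathrm{GL}_n(\mathbb Q)$, choose an automorphism $\sigma$ over $K$ that takes $(A,\Lambda)$ to $(A\gamma,\gamma^{-1}\Lambda)$. Then $h$ divides $\sigma P$, which belongs to $\mathcal C(f,\Lambda)\circ\gamma$ by (5). So every $h\circ\gamma^{-1}$ divides a member of $\mathcal C(f,\Lambda)$. There are infinitely many non-proportional forms $h\circ\gamma^{-1}$, but the list is finite. This is a contradiction.

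Now write $P_1=\alpha P_0$, where one coefficient of $P_0$ equals $1$. The derivation $\epsilon_1$ kills $P_0$ and $Q$, whereas $\epsilon_1\alpha=d\alpha\neq0$. So $\alpha$ is transcendental over the field generated by $K$ and the coefficients of $P_0$ and $Q$. By Fact 2.6, $P=\alpha P_0+Q$ is a pencil product and would have been discarded. Hence $P=P_1$. ∎

**Theorem 2.8.** *On generic inputs, Steps 1 and 2 produce the list required by Theorem 1.5. Under the hypotheses of Theorem 1.3, Algorithm 2 outputs $T_1,\dots,T_s$ in some order.*

*Proof.* The first statement is Lemmas 2.4 and 2.5. For the second, suppose that at some round $h=\sum_{i\in I}T_i$ with $I\ne\emptyset$. Call $\mu(J_q(h-P))$ the *score* of $P$.

Let $P$ be a survivor that is not one of the $T_j$ with $j\in I$. By Lemma 2.7 it is defined over $\overline{K(A_i)}$ for some $i$. We apply Condition 3 over $\overline{K(A_i,q)}$.

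If $i\in I$, write $h-P=(h-T_i)+(T_i-P)$. Condition 3 shows that $P$ has a smaller score than $T_i$.

If $i\notin I$, Condition 3 shows that the score of $P$ is less than $\mu(J_qh)$. For any $j\in I$, Condition 3 over $\overline{K(A_j,q)}$ gives $\mu(J_qh)<\mu(J_q(h-T_j))$. So $P$ has a smaller score than $T_j$.

Every maximizer is therefore some $T_j$ with $j\in I$. The theorem follows by induction on the rounds. ∎

# 3 Non-degeneracy of random circuits

## 3.1 Tangent spaces are small

Let $\Gamma\subset\mathrm{GL}_n$ be the connected group of matrices that have the coordinate vectors $e_{n-1}$ and $e_n$ as eigenvectors.

**Lemma 3.1.** *For every subspace $W\subseteq V$, the closure of its $\Gamma$-orbit in the Grassmannian contains a subspace $W_0$ that is spanned by monomials and has the following exchange property. If $M\in W_0$ is a monomial divisible by $y_b$, and if $a<b$ and $a\le n-2$, then $My_a/y_b\in W_0$.*

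*Proof.* The lower triangular matrices in $\Gamma$ form a connected solvable group. Borel's fixed point theorem says that such a group has a fixed point on every nonempty projective variety on which it acts [Bor91, Theorem 10.4]. Let $W_0$ be a fixed point in the orbit closure.

Invariance under diagonal matrices shows that $W_0$ is spanned by monomials. Differentiating its invariance under $y_b\mapsto y_b+ty_a$ gives the exchange property. ∎

*Proof of Lemma 2.2.* The form $\pi_{a,B}(X)$ is the degree $k$ part in $\mathbf z$ of
$$j!\ [t_1^{D-k}t_2^{\,j}]\ h(p+t_1a+t_2w+B\mathbf z).$$
Interpolation in $t_1$ and $t_2$ writes this polynomial as a combination of at most $s(d+1)^2$ affine substitutions into the gates. So $\Phi(\pi_{a,B}X)=0$ for all $a,B$, and $c=\mu(X)\ge1$.

Write $\pi=\pi_{a,B}$. For generic $(a,B)$, the lowest nonzero homogeneous part of $H\mapsto\Phi(\pi X+H)$ is a form $\Psi$ of degree $c$. Let $Y\in R(X)$. Differentiating (1), with $j=c-1$, in direction $Y$ gives $\partial_{\pi Y}\Psi=0$. Since $\Psi$ is not constant, $\pi$ does not map $R(X)$ onto the space of degree $k$ forms. Surjectivity is an open condition on $(a,B)$, so no $\pi_{a,B}$ is surjective on $R(X)$.

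This last property of a subspace is closed and $\mathrm{GL}_n$-invariant. It therefore passes to the space $W_0$ that Lemma 3.1 attaches to $R(X)$.

Suppose a monomial of $W_0$ has at least $k$ factors $y_b$ with $b>\nu$, counted with multiplicity. By exchanges, $W_0$ contains $y_1^{D-k}M$ for every degree $k$ monomial $M$ in $y_2,\dots,y_{\nu+1}$. Then $\pi_{a,B}$ is surjective on $W_0$ for $a=e_1$ and $B=(e_2,\dots,e_{\nu+1})$, a contradiction.

So every monomial of $W_0$ has fewer than $k$ such factors, and
$$\dim R(X)=\dim W_0\le\nu^{D}n^{k}\le n^{2k}.$$
By (2), $R_2(X)$ is small. ∎

## 3.2 Conditions 1, 2 and 3

**Lemma 3.2.** *If $W$ and $W'$ are small, then $W\cap(W'\circ\gamma)=0$ for all $\gamma$ in a nonempty Zariski open subset of $\Gamma$.*

*Proof.* The condition is open, so one $\gamma$ suffices. Take $W_0$ and $W_0'$ from Lemma 3.1, and put $\ell=\lfloor(n-2)/2\rfloor$.

Suppose a monomial of $W_0$ had at least $5k$ factors $y_b$ with $b>\ell$. Exchanges would then give
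$$\dim W_0\ge\binom{\ell+5k-1}{5k}>2n^{4k},$$
which is false. So each monomial of $W_0$ has more than $D/2$ factors among $y_1,\dots,y_\ell$. The same holds for $W_0'$.

Let $\rho\in\Gamma$ swap these variables with $y_{\ell+1},\dots,y_{2\ell}$. Then $W_0\cap(W_0'\circ\rho)=0$. Having zero intersection is an open condition on pairs of subspaces. Hence some $\Gamma$-translates of $W$ and $W'$ have zero intersection. Translating both back gives the required $\gamma$. ∎

*Proof of Proposition 2.3.* For $\gamma\in\mathrm{GL}_n(L)$, the tuple $(A_i\gamma)_{i\in I}$ is generic over $L$. So some automorphism $\sigma_\gamma$ of $\mathbb C$ over $L$ takes $A_i$ to $A_i\gamma$ for all $i\in I$. It satisfies
$$\sigma_\gamma X=J_p\partial_w^j(U\circ\gamma)=\big(J_{\gamma p}\partial_{\gamma w}^jU\big)\circ\gamma. \tag{6}$$

*Condition 1.* Let $q\in L^n$ be linearly independent of $w$. Choose $\gamma$ with $\gamma p=q$ and $\gamma w=w$. By (6), $\mu(J_q\partial_w^jU)=\mu(X)$. Such points $q$ are Zariski dense, which proves the first assertion. Differentiating it at $q=p$ gives the second.

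*Condition 2.* Change coordinates over $L$ so that $p=e_{n-1}$ and $w=e_n$. The $L$-points of $\Gamma$ are dense. By Lemmas 2.2 and 3.2, one of them satisfies $W\cap(R_2(X)\circ\gamma)=0$.

Since $U$ is homogeneous, (6) shows that $\sigma_\gamma X$ is a nonzero scalar times $X\circ\gamma$. Hence $R_2(X)\circ\gamma=\sigma_\gamma R_2(X)$. Now apply $\sigma_\gamma^{-1}$, which preserves $W$.

*Condition 3.* Suppose that $\mu(X+Y)\ge\mu(X)$. Take $\gamma=\lambda\cdot\mathrm{Id}$ for a positive integer $\lambda$. Then $\sigma_\gamma(X+Y)=\lambda^dX+Y$, so $\mu(X+\lambda^{-d}Y)\ge\mu(X)$.

Every $E\in\mathcal E_{\mu(X)}$ thus vanishes at infinitely many points of the line $X+tY$, and hence on the whole line. So $Y\in R(X)$. This contradicts Condition 2 for $W=\mathbb CY$. ∎

## 3.3 From generic inputs to random inputs

**Lemma 3.3.** *Consider a procedure with at most $N$ steps. Each step is a field operation, an equality test, a root extraction of degree at most $N$, or the evaluation of a polynomial over $K$ of degree at most $N$ at the inputs and earlier values. Suppose it accepts every input generic over $K$, however the roots are ordered. Then all inputs that it can reject lie in a hypersurface of degree $2^{\mathrm{poly}(N)}$.*

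*Proof.* Precede each division by a zero test. Fix a sequence of test outcomes that leads to rejection. There are $2^{O(N)}$ such sequences.

Introduce an unknown for each computed value, and one for the inverse of each value found to be nonzero. Describe roots by Vieta's formulas. The runs with these outcomes form a variety over $K$, cut out by $\mathrm{poly}(N)$ equations of degree $\mathrm{poly}(N)$.

By Bézout's inequality, this variety has degree $2^{\mathrm{poly}(N)}$, and so does the closure of its projection to the inputs [Hei83]. The projection is constructible over $K$ and contains no generic point. Its closure is therefore proper, and lies in a hypersurface of at most that degree. Take the union over all the sequences. ∎

*Proof of Theorems 1.3 and 1.5.* By Appendix B, the algorithm takes $\mathrm{poly}(n,d,s,\tau)$ steps on generic inputs. Stop it if it exceeds this bound. A query to $f$ evaluates a polynomial over $K$ of degree $2d$ in $A$ and the query point, so $m$ does not enter any bound.

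For the analysis, append a check. Evaluate the outputs at two further random points $x'$ and $x$. Accept if the outputs take distinct values at $x'$, and every required $T_i$ agrees with one output at both points. Treat $A$ and all random choices as inputs. By Theorem 2.8, generic inputs are accepted. Lemma 3.3 gives a nonzero polynomial $Q$ of degree $2^{\mathrm{poly}(n,d,s,\tau)}$ that vanishes on all rejected inputs.

Fix at random all inputs except $x$ and the choices used in evaluating at $x$. By the Schwartz–Zippel lemma, $Q$ remains nonzero with probability at least $1-2^{-n}$. In that case the values at $x'$ fix which output corresponds to $T_i$. This output computes $T_i(x)$ with error at most $2^{-n}/(d+1)$ when $x$ is drawn from any sufficiently large grid.

To evaluate at an arbitrary $x$, choose a random $v$ and interpolate from the points $x+jv$ for $1\le j\le d+1$. ∎

For Remark 3, choose a random $n\times n$ matrix $A'$ and run the list algorithm on
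$$f(A'\mathbf x)=g(AA'\mathbf x)+h(A'\mathbf x).$$
Then undo the change of variables. If $(A,A')$ is generic, so is $(AA',A')$, and the same proof applies.

# 4 Conclusion and open problems

For randomly projected product gates, an efficiently evaluable equation on forms of constant degree suffices to recover the summands. No further analysis of the circuit class is needed. Three questions remain open.

1. **Arbitrary gates.** Our starting point is a point of high multiplicity on one summand, found in constant codimension. Can constant-depth gates without such points be separated?
2. **Noise.** Multiplicities and tangent spaces are unstable under perturbation. Is there a robust version of Algorithm 1, at least when $\Phi$ is a determinant?
3. **General circuits.** Superpolynomial lower bounds for general circuits in low degree have recently been reported; see [ZR26] and its references. We do not know whether they yield efficiently evaluable equations. If they do, Theorem 1.3 would apply to factors with general circuits of polynomial size.

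# A Equations for constant-depth circuits

The next argument is that of [LST21], with products handled through power sums as in [SW01]. We include it to obtain the exact statement we need, including arbitrary gates.

**Proposition A.1.** *For all integers $c,\Delta\ge1$ there is a $k$ such that the following holds for large $N$. There is an explicit nonzero determinant $\Phi$, of order at most $N^k$, in the coefficients of degree $k$ forms in $\nu\le kN$ variables. It vanishes at the degree $k$ part of every polynomial that has a generalized circuit of depth $\Delta$, arity $N^{1/k}$ and all fan-ins at most $N^c$.*

*Proof.* Define
$$G_j=1+c(\Delta-j),\qquad b_0=2,\qquad b_{j+1}=4G_0(4G_0b_j^2)^2,\qquad k=b_\Delta .$$
Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $c$ and $\Delta$.

Put $\theta=1/\sqrt2$. Choose nonnegative integers $u,v$ with $u+v=k$ and $|u\theta-v|\le1$. Take $u$ *row blocks* of $\lfloor N^\theta\rfloor$ variables each, and $v$ *column blocks* of $N$ variables each. Work modulo all products of two variables from the same block, including squares.

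Every polynomial then has the form $h=\sum_{S\subseteq[k]}h_S$, where $h_S$ is set-multilinear in the blocks of $S$. View $h_S$ as a matrix whose rows and columns are indexed by monomials in its row blocks and column blocks respectively. Let $r_S(h)$ be its rank divided by the square root of its number of entries. This quantity is at most $1$, is subadditive, and is multiplicative for products over disjoint sets of blocks.

Suppose a nonempty $S$ has $u'$ row blocks and $v'$ column blocks. Then
$$|u'\theta-v'|=\frac{|u'^2-2v'^2|}{2(u'\theta+v')}\ge\frac1{2|S|}.$$
Rank is at most the smaller dimension, so every $h$ satisfies
$$r_S(h)=O\big(N^{-1/(4|S|)}\big). \tag{7}$$

Call $h$ *$(G,b)$-thin* if $r_S(h)=O(N^{-G})$ whenever $|S|\ge b$. The constant term of $h$ does not affect this. There are two closure rules.

- A linear combination of $O(N^c)$ polynomials that are $(G,b)$-thin is $(G-c,b)$-thin.
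- For $G\ge1$, a product of $O(1)$ polynomials that are $(G,b)$-thin is $(G,4Gb^2)$-thin.

The first rule is subadditivity. For the second, expand the $S$-part of the product over the $O(1)$ ways to divide $S$ among the factors. If one part has size at least $b$, use thinness. Otherwise there are at least $|S|/b$ nonempty parts, and (7) gives the bound $O(N^{-|S|/(4b^2)})$.

We claim that a gate at depth at most $j$ is $(G_j,b_j)$-thin. This holds for affine forms. Suppose the inputs of a gate are $(G_j,b_j)$-thin.

A linear combination is covered by the first rule.

An arbitrary gate is a combination of $O(N)$ products, each of at most $k$ inputs with their constant terms removed. Indeed, longer such products vanish in our quotient ring. So the gate is $(G_j-c,\,4G_0b_j^2)$-thin.

A product gate is zero if more than $k$ of its inputs have constant term zero. Otherwise it is a scalar times those inputs times $\exp(\ell)$, where
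$$\ell=\sum_h\log\frac{h}{h(0)}$$
and $h$ runs over the remaining inputs. Both series terminate at order $k$. By the two rules, $\ell$ is $(G_j-c,\,4G_0b_j^2)$-thin. The gate is a combination of $O(1)$ products of at most $2k$ factors, each an input or $\ell$. So it is $(G_{j+1},b_{j+1})$-thin. This proves the claim.

At the output, $r_{[k]}=O(N^{-1})$. A matrix of full rank has $r_{[k]}=\Omega(N^{-1/2})$, because $|u\theta-v|\le1$. So for large $N$ all maximal minors vanish. Take $\Phi$ to be any one of them. It is a nonzero polynomial because the entries are distinct coefficients. ∎

*Proof of Corollary 1.4.* We may assume that $c$ and $\Delta$ are integers. Put $N=\lfloor n^{1/20}\rfloor$. The combinations in Definition 1.1 have generalized circuits of depth $\Delta+1$, with fan-ins at most $4n^{3c}\le N^{61c}$.

Apply Proposition A.1 with parameters $61c$ and $\Delta+1$. Put $\eta=1/(21k)$ and $C=10k+1$. For large $n$ we have $n^\eta\le N^{1/k}$ and $\nu\le kN\le n^{1/10}$. The determinant $\Phi$ has polynomial degree and can be evaluated in polynomial time. Theorem 1.3 now applies. ∎

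# B Computing with black boxes

All random choices here are generic, as in Section 2. The constants $D$ and $\kappa$ affect only the exponents.

**Taylor forms.** Each coefficient of $J_p\partial_w^jh$ or $J_p^+\partial_w^jh$ is read off from $h(p+tw+\mathbf y)$ by interpolation in $t$ and at most $D+1$ of the variables $y_a$. This takes $\mathrm{poly}(n,d)$ queries in total.

**The measure and the tangent spaces.** For generic $(a,B,H)$, the number $\mu(X)$ is the order of vanishing of $\Phi(\pi_{a,B}X+\varepsilon H)$ at $\varepsilon=0$. The gradient and Hessian at $X$ of each polynomial (1) are found by interpolation.

These gradient–Hessian pairs span a space of dimension at most $M=\dim V+(\dim V)^2$. Until that space is reached, each new generic triple $(a,B,H)$, taken with all $j<\mu(X)$, enlarges the span. So $M$ triples suffice. Linear algebra then gives $R(X)$ and $R_2(X)$, and solves (3).

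**Isolated points.** The set $\Lambda_e\cap\mathcal S_c$ is defined by the polynomials $q\mapsto E(J_qf)$ with $E\in\mathcal E_c$. They have degree at most $d\tau$ in at most $\kappa$ variables. As above, polynomially many generic triples give a spanning set, which we interpolate.

Equidimensional decomposition in a constant number of variables takes polynomially many field operations [Lec03]. Its zero-dimensional part, followed by a root extraction, gives the isolated points. By Bézout's inequality there are at most $(d\tau)^\kappa$ of them.

**Recognizing forms.** Let $P$ be the rational function $\mathrm{Extract}(p,\cdot)$. For generic $x$ and $v$, test
$$\sum_{j=0}^{d+1}(-1)^j\binom{d+1}{j}P(x+jv)=0,\qquad P(2x)=2^dP(x)\ne0 .$$
If the first equation holds, it holds identically. Replacing $v$ by $tv$ and expanding in $t$ gives $\partial_v^{d+1}P=0$. So $P$ is a polynomial of degree at most $d$. The second equation then makes it a nonzero form of degree $d$. Conversely, every such form passes. Its values at arbitrary points are obtained by interpolation along generic lines, and duplicates are detected at one generic point.

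**Recognizing pencil products.** Restrict $P$ to a generic three-dimensional linear subspace and interpolate the resulting ternary form. Factor it over $\mathbb C$, which takes polynomially many field operations and root extractions [Gao03]. Then inspect the multiplicities and the span of the factors. By the discussion after Fact 2.6, this gives the correct answer for $P$.
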